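# Polynomially Optimal Inference Circuits for Non-Absolute Label Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchy and exclusion (HEX) graphs often admit fast exact inference because absolute relations rule out most label assignments. This paper determines, up to a polynomial, the cost of inference when the relations are non-absolute, so that the model is an Ising model. Cost means the size of a circuit that is compiled once and works for all label scores. We define the *relation width* $w$ of a model with $n$ labels and give a message passing circuit of size $O(ne^{O(w)})$. We prove that this is polynomially optimal for each individual model, however dense, among circuits of arbitrary structure. For MAP inference by max-sum circuits, this holds for all real couplings. For partition functions and subtraction-free circuits, it holds for integer couplings at any fixed temperature, even against circuits that only approximate within a polynomial factor. In that setting it also holds against signed tree tensor networks. The circuit results allow absolute relations whose legal states split into polynomially many subcubes. We do not show that the circuit can be found in time polynomial in its size.

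**Keywords:** Label Relations, Ising Models, Exact Inference, Circuit Lower Bounds

## 1 Introduction

Labels that describe one object are related: a husky is a dog, and a dog is not a cat. Deng et al. [1] encode such knowledge in a HEX graph and place the resulting random field on top of a classifier. Their inference procedure is compiled offline into a fixed sequence of sums and products, which is then evaluated on the scores of each image. The sequence can be short even for dense graphs, because illegal assignments are skipped.

Many useful relations have exceptions. Deng et al. close by asking how non-absolute relations can be used alongside absolute ones. Ding et al. [2] replaced the constraints by finite penalties and obtained better classifiers, but moved from exact inference to loopy belief propagation. All $2^n$ assignments are now legal, and the treewidth can be $n-1$.

Large treewidth does not settle the matter, since regularities among the penalties can make a dense model easy. We therefore ask about one model at a time: given these particular penalties, how short can the sequence of operations be?

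We first define relation width. It measures how much information the two sides of a cut must reveal, through linear statistics, before their interaction splits into a sum. Next, we give a message passing algorithm whose size is singly exponential in this width.

Our main contribution is a lower bound that matches it up to a polynomial. It holds for max-sum circuits with arbitrary real couplings, and for sum-product circuits with integer couplings at a fixed temperature. The competing circuit may use a different decomposition for every assignment, and may spread the weight of one assignment over many terms. For integer couplings it may also approximate. We show that a single tree of exact messages does as well, up to a polynomial.

Finally, we add absolute relations whose legal states form polynomially many subcubes. This includes the graph of classes and attributes used in [1].

## 2 Related Work

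Bounded treewidth is necessary for efficient inference, under complexity assumptions, when an adversary chooses the potentials [3, 4]. Such results do not address a fixed set of couplings. The closest results for individual instances concern hard constraints: treewidth characterizes the circuit size of monotone CNFs of bounded degree and arity [5], and of maximum weight independent set on bounded-degree or minor-free graphs [6]. Like these works, we cut a circuit at its gates, following a classical method [7].

Dense models have been treated by passing counts or low-rank statistics along a tree. Examples include cardinality potentials [8], rank-width algorithms [9–11], and boundary profiles in lifted inference [12]. These are upper bounds. To our knowledge, no earlier parameter characterizes circuit size up to a polynomial for dense Ising models.

One of our tools compares the number of subset sums with their concentration. The question comes from [13]. Jain, Sah and Sawhney [14] conjectured a linear bound between the two logarithms, with constant 2, and Li [15] came within a logarithmic factor of a linear bound. We need the linear bound, with any constant, and include a proof. It uses entropy inequalities of the kind developed in [16, 17].

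The lower bound also borrows duplicated variables from statistical physics [18], the polynomial method for matrix rank [19], and Odlyzko's bound on cube points in a subspace [20].

## 3 Approach

Proofs appear in the supplemental material after the references. Entropies use natural logarithms. The letter $C$ denotes an absolute constant that may change between occurrences. Vectors on a subset of the labels are padded with zeros.

### 3.1 Non-Absolute Relations

Let $V=\{1,\dots,n\}$ be the labels, with $n\ge2$. A non-absolute exclusion with penalty $p$ adds $-py_iy_j$ to the log-weight of an assignment $y$. A non-absolute subsumption adds $-p(1-y_i)y_j$. Linear terms can be moved into the scores, which leaves the following model.

**Definition 1.** *A coupling matrix $J$ is a real symmetric $n\times n$ matrix with zero diagonal. Put $E(y)=\sum_{i<j}J_{ij}y_iy_j$. For scores $f\in\mathbb R^n$ and inverse temperature $\beta>0$, the partition function and the MAP value are*
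$$Z_\beta(f)=\sum_{y\in\{0,1\}^n}e^{f\cdot y+\beta E(y)},\qquad M(f)=\max_{y\in\{0,1\}^n}\big(f\cdot y+E(y)\big).$$

**Definition 2.** *A sum-product circuit has inputs $e^{f_i}$, positive constants, and binary gates $+$ and $\times$. It has error $\eta$ if its output is within a factor $e^{\eta}$ of $Z_\beta(f)$ for every $f$. A max-sum circuit has inputs $f_i$, real constants, and binary gates $\max$ and $+$. It has error $\eta$ if its output is within $\eta$ of $M(f)$ for every $f$. A circuit is exact if $\eta=0$. Its size is its number of nodes.*

A circuit may depend on $J$ and $\beta$ in any way. It must read every score, so its size is at least $n$. Back propagation through a circuit for $Z_\beta$ gives all marginals with constant overhead.

### 3.2 Relation Width

A subspace $U\subseteq\mathbb R^A$ divides $\{0,1\}^A$ into *classes*: two assignments share a class if their difference lies in $U$. Naming the class amounts to revealing some linear statistics. Let $H_A(U)$ be the entropy of the class of a uniformly random assignment.

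**Definition 3.** *For disjoint $A,B\subseteq V$, a summary of $(A,B)$ is a pair of subspaces $U\subseteq\mathbb R^A$ and $W\subseteq\mathbb R^B$ with $u^TJv=0$ for all $u\in U$ and $v\in W$. Its cost is $H_A(U)+H_B(W)$. Let $c(A,B)$ be the least cost, and put $c(A)=c(A,V\setminus A)$.*

Once both classes are known, the interaction $x^TJy$ is a function of $x$ plus a function of $y$.

**Definition 4.** *A label tree is a rooted binary tree with leaf set $V$. We identify each node with the set of leaves below it. The relation width $w(J)$ is the minimum, over label trees, of the largest $c(A)$ at a node $A$.*

**Basic properties** Summaries can be uncrossed, much like minimum cuts.

**Lemma 1.**

*(a) Let $(U,W)$ and $(U',W')$ be summaries of $(A,B)$ and $(A',B')$. Then $(U\cap U',W+W')$ and $(U+U',W\cap W')$ are summaries of $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$, of no greater total cost.*

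*(b) For fixed $B$, the function $A\mapsto c(A,B)$ is monotone and submodular. It is $0$ on the empty set and at most $\ln2$ on singletons. Also $c(A\cup\{i\})\le c(A)+\ln2$.*

*(c) $c(A,B)\ge(\ln2)\operatorname{rank}J[A,B]$.*

**Number of classes** Entropy describes typical assignments, but exact inference needs all of them. The next lemma bridges the two.

**Lemma 2.** *Let $N(U)$ be the number of classes, and let $\rho(U)$ be the fraction of the cube in the largest class. Then*
$$\ln\frac1{\rho(U)}\le H_A(U)\le\ln N(U)\le C\ln\frac1{\rho(U)}.$$

### 3.3 Efficient Inference

**Nesting** Suppose each node $A$ of a label tree has a summary $(U_A,W_A)$ of $(A,V\setminus A)$. Call the summaries *nested* if, whenever $A$ has children $A_1$ and $A_2$,
$$U_{A_1}+U_{A_2}\subseteq U_A,\qquad U_{A_1}\subseteq W_{A_2},\qquad U_{A_2}\subseteq W_{A_1}.$$

**Lemma 3.** *Every label tree has nested summaries with cost $c(A)$ at each node $A$.*

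**Messages** A message is indexed by a class $\alpha$ of $U_A$ and a class $\gamma$ of $W_A$. Fix representatives $r_\alpha\in\alpha$ and $z_\gamma\in\gamma$, and define
$$m_A(\alpha,\gamma)=\sum_{x\in\alpha}\exp\big(f\cdot x+\beta E(x)+\beta x^TJz_\gamma\big).\tag{1}$$
Alg. 1 computes these messages. All classes and all constants $\theta$ are determined offline.

**Algorithm 1** Inference with nested summaries

1. At each leaf, evaluate Eqn. 1 directly. Start all other messages as empty sums.
2. Visit the internal nodes $A=A_1\cup A_2$ from the bottom up. For each triple of classes $\alpha_1,\alpha_2,\gamma$ of $U_{A_1},U_{A_2},W_A$, writing $r_i=r_{\alpha_i}$:
   - Let $\alpha$ be the $U_A$-class of $r_1+r_2$.
   - Let $\gamma_1$ be the $W_{A_1}$-class of $r_2+z_\gamma$, and $\gamma_2$ the $W_{A_2}$-class of $r_1+z_\gamma$.
   - Put $\theta=r_1^TJr_2+r_1^TJ(z_\gamma-z_{\gamma_1})+r_2^TJ(z_\gamma-z_{\gamma_2})$.
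   - Add $e^{\beta\theta}\,m_{A_1}(\alpha_1,\gamma_1)\,m_{A_2}(\alpha_2,\gamma_2)$ to $m_A(\alpha,\gamma)$.
3. Return the sum of the messages at the root.

**Theorem 1.** *For every real $J$ and every $\beta>0$, Alg. 1 with a suitable tree and summaries is an exact sum-product circuit for $Z_\beta$ of size at most $Cne^{Cw(J)}$. Its max-sum version computes $M$ exactly within the same bound.*

### 3.4 Optimality

We can now state the main result.

**Theorem 2.**

*(a) For every real $J$, if an exact max-sum circuit has size $s$, then $w(J)\le C\ln s$.*

*(b) For every integer $J$ and every $\beta>0$, if a sum-product circuit for $Z_\beta$ has size $s$ and error $\eta$, then*
$$w(J)\le C(1+1/\beta)(\ln s+\eta).$$

*(c) For every integer $J$, if a max-sum circuit has size $s$ and error $\eta$, then $w(J)\le C(\ln s+\eta)$.*

No bound is assumed on the degrees or on the magnitudes of the couplings. By Theorem 1, a circuit as in (a) can be replaced by an instance of Alg. 1 of size $s^{O(1)}$. The same holds in (b) and (c) when $\beta$ is fixed and $\eta=O(\ln s)$. For integer couplings at a fixed temperature, the exact and approximate versions of both problems therefore have polynomially related circuit sizes.

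**Slacks** A gate need not compute its terms exactly. It only has to avoid overshooting them, and the following notion records the shortfall.

**Definition 5.** *A slack for $(A,B)$ is a function $\varphi(x,y)=x^TJy-a(x)-b(y)$ that is defined and nonnegative on some $X\times Y\subseteq\{0,1\}^A\times\{0,1\}^B$. Its $\beta$-mass is*
$$2^{-|A|-|B|}\sum_{(x,y)\in X\times Y}e^{-\beta\varphi(x,y)}.$$
*For $\beta=\infty$, the summand is the indicator of $\varphi=0$.*

**Lemma 4.** *Suppose $(A,B)$ has a slack of $\beta$-mass at least $e^{-k}$. If $\beta=\infty$, then $c(A,B)\le C(k+1)$. If $\beta<\infty$ and $J$ is an integer matrix, then $c(A,B)\le C(1+1/\beta)(k+1)$.*

This is the central step. The pairs with small slack may look like a diagonal, whereas a summary requires a product set. To obtain one, we draw two assignments $x,x'$ against the same $y$ and condition on $x+x'$. The two slacks then add up to a function of $x$ plus a function of $y$. Both slacks are nonnegative, so both are small on a large product set.

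**One tree** It remains to find a single tree whose cuts all have good slacks. We obtain it by following a random assignment through the circuit.

**Lemma 5.** *Given a circuit of size $s$ and error $\eta$, there is a label tree with the following property. Each node is obtained by adding at most $\log_2(8s)$ labels to a set $A$, where either $A=\emptyset$ or $(A,V\setminus A)$ has a slack of mass at least $e^{-2\eta}/(2s)$. Here mass means $\beta$-mass for a sum-product circuit and $1$-mass for a max-sum circuit. For an exact max-sum circuit, it may be taken to be $\infty$-mass.*

**Signed messages** Linear algebra can sometimes compress messages by using cancellation. For integer couplings at a fixed temperature, the gain is at most polynomial.

**Theorem 3.** *Let $J$ be an integer matrix and $\beta>0$. Let $t(A)$ be the rank of the matrix $(e^{\beta x^TJy})$, where $x\in\{0,1\}^A$ and $y\in\{0,1\}^{V\setminus A}$. Then*
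$$\ln t(A)\le Cc(A),\qquad c(A)\le C(1+1/\beta)\ln(2t(A)).$$
*In particular, if the tensor $(e^{\beta E(y)})$ has a binary tree tensor network of bond dimension $t$, with entries of any sign, then $Z_\beta$ has an exact sum-product circuit of size at most $Cn(2t)^{C(1+1/\beta)}$.*

## 4 Applications

### 4.1 Tied and Generic Penalties

**Tied penalties** Take a tree-shaped taxonomy. Give every ancestor–descendant pair one coupling, and every other pair a second coupling. Build a label tree by merging sibling subtrees and then adding their parent. For a union $A$ of sibling subtrees, all rows of $J[A,V\setminus A]$ are equal, so it suffices to reveal the number of active labels in $A$. Thus $w(J)\le\ln(n+1)$, and exact inference is polynomial even when the graph is complete.

**Generic penalties** Suppose the nonzero couplings are linearly independent over $\mathbb Q$. Replacing a subspace by the span of the differences of cube points in it preserves its classes. We may therefore assume that $U$ and $W$ are spanned by integer vectors. For such vectors, $u^TJv=0$ forces $u_iv_j=0$ on every edge across the cut. The coordinates of $A$ on which $U$ vanishes, together with those of $B$ on which $W$ vanishes, must then cover these edges. Conversely, revealing any vertex cover gives a summary.

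By König's theorem, $c(A)/\ln2$ is the size of a maximum matching across the cut. Hence $w(J)/\ln2$ is the maximum matching width, which is within a constant factor of treewidth [21]. For generic couplings, Theorem 2(a) thus shows that junction trees are polynomially optimal for MAP inference on every graph.

### 4.2 Absolute and Non-Absolute Relations Together

Now restrict $Z_\beta$ and $M$ to the legal states of a consistent HEX graph, one in which every label can take both values. A *subcube* is a set of assignments in which some labels are fixed and the rest are free. A model with fewer than two labels has width zero.

**Theorem 4.** *Suppose the legal states are partitioned into $m$ subcubes, with free label sets $F_1,\dots,F_m$. Put $w^*=\max_j w(J[F_j,F_j])$. Then both inference problems have exact circuits of size at most $Cmne^{Cw^*}$. All three parts of Theorem 2 hold with $w^*$ in place of $w(J)$, under the same assumptions on $J$.*

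The bounds are polynomially related when $m=n^{O(1)}$. This holds for graphs of bounded maximum overlap, which have $O(n)$ legal states [1, Theorem 3]. It also holds for mutually exclusive classes with arbitrary absolute relations from classes to attributes. There is then one subcube for each class and one for "no class". In both cases, non-absolute relations may join any pairs of labels.

### 4.3 Finding the Tree

Theorem 1 does not bound the offline search. A rank decomposition gives an explicit construction, with a logarithmic loss in the exponent.

**Corollary 1.** *Fix $\beta>0$, and consider Definition 1 with an integer matrix $J$ satisfying $|J_{ij}|\le L$, where $L\ge1$. Let $s$ be the least size of a circuit of either kind with error at most $1$. Exact circuits of both kinds can be constructed from $J$ in time $s^{O(\log(nL))}$, with powers of $e^\beta$ written symbolically.*

## 5 Discussions and Conclusions

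The lower bounds concern circuits that work for all scores. They do not constrain sampling methods or algorithms such as minimum cut. Some condition like integrality is needed for the statements about approximation: shrinking $J$ leaves its width unchanged but makes the labels nearly independent.

Three questions remain. Can a polynomially optimal circuit be found in time polynomial in its size? What is the exact sum-product cost for arbitrary real couplings at one fixed temperature? What replaces relation width when the absolute relations require exponentially many subcubes?

Within these limits, one parameter determines the cost of inference with non-absolute relations up to a polynomial, and message passing on one tree attains it.

## Supplemental Material

### A Proof of Lemma 1

(a) Orthogonality follows from bilinearity. For the cost, let $y$ be uniform on $\{0,1\}^V$ and put $h(U)=H(y\bmod U)$. Knowing $y$ modulo $U\cap U'$ is the same as knowing it modulo both $U$ and $U'$. Each of those determines $y$ modulo $U+U'$. Submodularity of entropy gives
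$$h(U\cap U')+h(U+U')\le h(U)+h(U').$$
For $U\subseteq\mathbb R^A$ we have $h(U)=H_A(U)+(n-|A|)\ln2$, and the cardinality terms cancel. The same argument applies to $W$ and $W'$.

(b) Submodularity is (a) with $B=B'$. If $A'\subseteq A$, then $H_{A'}(U\cap\mathbb R^{A'})$ is the entropy of the $U$-class conditioned on the coordinates in $A\setminus A'$. It is therefore at most $H_A(U)$, which proves monotonicity. The summary $(\{0\},\mathbb R^B)$ costs $|A|\ln2$. Finally, (a) gives $c(A\cup\{i\})\le c(A)+c(\{i\})$.

(c) Within a coset of $U$, some $\dim U$ coordinates determine the point. Each class thus has at most $2^{\dim U}$ elements, so $H_A(U)\ge(\ln2)\operatorname{codim}U$, and likewise for $W$. Orthogonality gives $\operatorname{rank}J[A,B]\le\operatorname{codim}U+\operatorname{codim}W$. ∎

### B Proof of Lemma 2

Only the last inequality needs proof. Let $v_i$ be the images of the unit vectors in $\mathbb R^A/U$. They generate a free abelian group, and the classes correspond to their distinct subset sums.

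For independent $X$ and $R$ in this group, of finite entropy, put
$$d(X\mid R)=H(X+R)-H(R)=I(X;X+R).$$
This depends only on the two laws. It is nonnegative and concave in the law of $X$.

If $R$, $R'$ and the pair $(X,X')$ are independent, then
$$d(X+X'\mid R+R')\le d(X\mid R)+d(X'\mid R'),\tag{2}$$
even when $X$ and $X'$ depend on each other. Indeed, by data processing the left side is at most $H(X+R,X'+R')-H(R)-H(R')$. Taking $X'=0$ shows that adding noise can only decrease $d$.

For independent $X,Y,R$ we also have
$$d(X\mid R)\le d(X+Y\mid R)=d(Y\mid R)+d(X\mid R+Y)\le d(Y\mid R)+d(X\mid R).\tag{3}$$

Let $R_j=\sum_i\xi_i^{(j)}v_i$, where the coefficients are independent and each is a difference of two independent Poisson variables of mean $2^{-j}$. Then $R_j$ is distributed as the sum of two independent copies of $R_{j+1}$. Put
$$\delta_j=H(R_j)-H(R_{j+1})=d(R_{j+1}\mid R_{j+1}).$$

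**Step 1: $\ln N(U)\le6H(R_0)$.** Choose a random $\sigma\in\{\pm1\}^A$ so that $\sum_i\sigma_iv_i$ is uniform on its $N(U)$ possible values. Independently, choose independent levels $L_i\ge0$ with $\Pr(L_i\ge j)=2^{-j}$. Put
$$S_j=\sum_{i:L_i\ge j}\sigma_iv_i,\qquad X_j=S_j-2S_{j+1}.$$
Whatever $\sigma$ is, $X_j$ has the law of $\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent, equal each of $\pm1$ with probability $2^{-j-1}$, and are otherwise $0$.

The law of $\xi_i^{(j+1)}$ is pointwise at least $1/e$ times the law of $\zeta_i$. Eqn. 3, concavity and nonnegativity give
$$d(X_j\mid R_j)\le\sum_i d(\zeta_iv_i\mid R_j)\le e\sum_i d(\xi_i^{(j+1)}v_i\mid R_j)\le e\delta_j.$$
For the last inequality, build $R_j$ from $R_{j+1}$ by adding the terms $\xi_i^{(j+1)}v_i$ one at a time. Each entropy increment is at least $d(\xi_i^{(j+1)}v_i\mid R_j)$, because the noise present at that moment is an independent summand of $R_j$.

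Eqn. 2 with $X=X'$ gives $d(2R_{j+1}\mid R_j)\le2\delta_j$. Using Eqn. 3, then Eqn. 2, and injectivity of doubling,
$$\begin{aligned}d(S_j\mid R_j)&\le d(2R_{j+1}\mid R_j)+d(X_j+2S_{j+1}\mid R_j+2R_{j+1})\\&\le(2+e)\delta_j+d(S_{j+1}\mid R_{j+1}),\end{aligned}$$
where the noises are independent. The variables $S_j$ lie in a fixed finite set and vanish with probability tending to $1$, so $d(S_j\mid R_j)\le H(S_j)\to0$. Summing over $j$ yields
$$\ln N(U)=H(S_0)\le H(R_0)+d(S_0\mid R_0)\le(3+e)H(R_0).$$

**Step 2: $H(R_0)\le C\ln(1/\rho(U))$.** Let $p$ be the law of the sum over a uniformly random subset, and put
$$\kappa=-\ln\|p\|_2^2\le2\ln(1/\rho(U)).$$
Let $g=p/\|p\|_2$, and let $R$ have law $g^2$. Jensen's inequality gives $H(R)\le2\ln\sum g=\kappa$.

Put $\Delta_i=\|g-g(\cdot-v_i)\|_2^2$. For each character $\chi$,
$$|\hat p(\chi)|^2=\prod_i\left(1-\tfrac14|1-\chi(v_i)|^2\right).$$
Hence $\sum_i|1-\chi(v_i)|^2\le4\ln|\hat p(\chi)|^{-2}$. Parseval's identity and Jensen's inequality give
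$$\sum_i\Delta_i\le4\int\frac{|\hat p|^2}{\|p\|_2^2}\ln\frac1{|\hat p|^2}\,d\chi\le4\kappa.$$

Fix $i$. Let $\pi_m=\Pr(\xi_i^{(0)}=m)$, let $P_m$ be the law of $R+mv_i$, and put $\bar P=\sum_m\pi_mP_m$. We have $P_m/\bar P\le1/\pi_m$. Also, $\ln t\le2(\sqrt t-1)$ implies
$$t\ln t-t+1\le(2\sqrt t+1)(\sqrt t-1)^2.$$
Combining these with convexity of squared Hellinger distance and the triangle inequality,
$$\mathrm{KL}(P_m\|\bar P)\le3\pi_m^{-1/2}\big\|\sqrt{P_m}-\sqrt{\bar P}\big\|_2^2\le3\pi_m^{-1/2}\sum_l\pi_l(m-l)^2\Delta_i.$$
Since $\xi_i^{(0)}$ has mean $0$, variance $2$ and exponentially small tails,
$$d(\xi_i^{(0)}v_i\mid R)=\sum_m\pi_m\mathrm{KL}(P_m\|\bar P)\le3\Delta_i\sum_m\sqrt{\pi_m}\,(m^2+2)\le C\Delta_i.$$
Eqn. 3 now gives $H(R_0)\le H(R_0+R)\le H(R)+C\sum_i\Delta_i\le C\kappa$. ∎

### C Proofs of Lemma 3 and Theorem 1

*Lemma 3.* At each node $A$, choose an optimal summary with $\dim U_A$ as small as possible. Let $A\subseteq A'\subseteq V$, and let $(U',W')$ be any optimal summary of $(A',V\setminus A')$. The two summaries produced by Lemma 1(a) belong to the same two cuts, so both are optimal. Minimality of dimension gives $U_A\cap U'=U_A$, that is, $U_A\subseteq U'$.

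Applying this to a child and its parent gives the first nesting condition. Applying it to $A_1\subseteq V\setminus A_2$, with the optimal summary $(W_{A_2},U_{A_2})$, gives the second. The third is symmetric. ∎

*Theorem 1.* Take any nested summaries. Since $U_{A_1}+U_{A_2}\subseteq U_A$, each class $\alpha$ is the disjoint union of the products $\alpha_1\times\alpha_2$ assigned to it by Alg. 1. For $(x_1,x_2)$ in such a product, the exponent in Eqn. 1 exceeds the sum of the children's exponents by $\beta$ times
$$\theta(x_1,x_2)=x_1^TJx_2+x_1^TJ(z_\gamma-z_{\gamma_1})+x_2^TJ(z_\gamma-z_{\gamma_2}).$$
Changing $x_1$ by $u\in U_{A_1}$ changes this quantity by
$$u^TJ\big[(x_2-r_2)+(r_2+z_\gamma-z_{\gamma_1})\big].$$
Both vectors in parentheses lie in $W_{A_1}$, so the change is zero. The same holds for $x_2$. Thus $\theta(x_1,x_2)=\theta(r_1,r_2)$, and the recurrence is correct.

For the size, use an optimal tree and the summaries of Lemma 3. An internal node uses $N(U_{A_1})N(U_{A_2})N(W_A)$ terms, and a leaf uses $2N(W_A)$. By Lemma 2, each count is at most $Ce^{Cw(J)}$. For $M$, take $\beta=1$, keep only the exponents, and replace sums by maxima. ∎

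### D Proof of Lemma 4

The *deficiency* of a distribution on a cube is its relative entropy from the uniform distribution. The *density* of a set is its uniform measure.

**Step 1: two copies.** Let $\pi$ be the distribution proportional to $e^{-\beta\varphi}$. For finite $\beta$, its deficiency plus $\beta\,\mathbb E_\pi\varphi$ equals the negative logarithm of the mass. So the deficiency is at most $k$, and $\mathbb E_\pi\varphi\le k/\beta$. Both conclusions also hold for $\beta=\infty$, with $k/\beta=0$.

Draw $y$ from its marginal, and draw $x,x'$ independently from $\pi(\cdot\mid y)$. The triple has deficiency at most $2k$. Put $z=x+x'$ and $T=\{i\in A:z_i=1\}$. Given $z$, the restriction $x_T$ determines both $x$ and $x'$.

Let $k_z$ be the deficiency of $(x_T,y)$ given $z$, and put $\ell_z=\mathbb E[\varphi(x,y)+\varphi(x',y)\mid z]$. For a uniform triple, $T$ is a uniform subset of $A$, and $(x_T,y)$ is uniform given $z$. The chain rule and data processing therefore give
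$$|A|\ln2-H(T)\le2k,\qquad\mathbb Ek_z\le2k,\qquad\mathbb E\ell_z\le2k/\beta.\tag{4}$$

Fix $z$. For every $x$ and every $y$ in their respective conditional supports,
$$\varphi(x,y)+\varphi(z-x,y)=\big[-a(x)-a(z-x)\big]+\big[z^TJy-2b(y)\big].$$
Write the right side as $p(x)+q(y)$, moving a constant between the terms so that $\min p=0$. The left side is nonnegative, so $q\ge0$ as well. The conditional means of $p$ and $q$ add up to $\ell_z$.

By Markov's inequality, the sets $X_z=\{x_T:p(x)\le2\ell_z\}$ and $Y_z=\{y:q(y)\le2\ell_z\}$ each have conditional probability at least $1/2$. If a set has probability $P$ and density $\delta$, the deficiency is at least $P\ln(1/\delta)-\ln2$. Hence both sets have density at least $e^{-2k_z}/4$.

On their product we have $0\le\varphi\le4\ell_z$. An alternating sum of four values of $\varphi$ cancels $a$ and $b$, and gives
$$|(x-\tilde x)^TJ(y-\tilde y)|\le8\ell_z\qquad(x,\tilde x\in X_z,\ \ y,\tilde y\in Y_z).\tag{5}$$

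**Step 2: from $T$ back to $A$.** Order $A$, and let $\mu_i$ be the increase in $c(\cdot,B)$ when $i$ is added to its predecessors. By Lemma 1(b),
$$0\le\mu_i\le\ln2,\qquad c(A,B)=\sum_{i\in A}\mu_i,\qquad c(T,B)\ge\sum_{i\in T}\mu_i.$$
If $\Pr(i\in T)<1/4$, the indicator of $i\in T$ has deficiency at least $1/8$, by Pinsker's inequality. By Eqn. 4 and subadditivity of entropy, there are at most $16k$ such labels. Therefore
$$c(A,B)\le4\,\mathbb E\,c(T,B)+16k\ln2.\tag{6}$$

**Step 3: the case $\beta=\infty$.** Here $\ell_z=0$. By Eqn. 5, the spans of $X_z-X_z$ and $Y_z-Y_z$ form a summary of $(T,B)$. Each of $X_z$ and $Y_z$ lies in a single class, so Lemma 2 gives $c(T,B)\le C(k_z+1)$. Eqns. 4 and 6 prove the first claim, for every real $J$ and every pair of disjoint sets.

**Step 4: bounded integer interactions.** Let $J$ be an integer matrix. Suppose $X\subseteq\{0,1\}^T$ and $Y\subseteq\{0,1\}^B$ have density at least $e^{-K}$. Suppose also that $|(x-\tilde x)^TJ(y-\tilde y)|\le D$ on these sets, for an integer $D\ge1$. We claim that
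$$c(T,B)\le C(K+D).\tag{7}$$

Fix $x_0\in X$ and $y_0\in Y$, and put $\psi(x,y)=(x-x_0)^TJ(y-y_0)$. With $r=\operatorname{rank}J[T,B]$, we can write $\psi=\sum_{l\le r}u_l(x)v_l(y)$. The values of $\psi$ are integers in $[-D,D]$. For every $q>0$, interpolation therefore expresses $q^\psi$ as a polynomial of degree at most $2D$ in $\psi$. Counting monomials in $u_1,\dots,u_r$ shows that the matrix $(q^{\psi(x,y)})$ has rank at most
$$t=\binom{r+2D}{2D}.$$

Repeat each row of $\psi$ exactly $|Y|$ times and each column $|X|$ times. This gives a square matrix of order $N=|X||Y|$. Take a minimum-cost perfect matching, and permute the columns to put it on the diagonal. Linear programming duality gives numbers $a_i,b_j$ such that
$$\varphi'_{ij}=\psi_{ij}-a_i-b_j\ge0,\qquad\varphi'_{ii}=0.$$
Since $a_i=\min_j(\psi_{ij}-b_j)$, copies of a row receive the same number. The same holds for columns. So $\varphi'$ defines a slack on $X\times Y$.

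Join distinct $i,j\le N$ by an edge if $\varphi'_{ij}=0$ or $\varphi'_{ji}=0$. On an independent set of this graph, the principal submatrix of $(q^{\varphi'_{ij}})$ tends to the identity as $q\to0$. Scaling rows and columns preserves rank, so every independent set has size at most $t$.

By Turán's theorem, the average degree $\bar d$ satisfies $\bar d+1\ge N/t$. Thus $\varphi'$ has at least $N+N\bar d/2\ge N^2/(2t)$ zero entries. Its $\infty$-mass is at least $e^{-2K}/(2t)$, and Step 3 gives
$$c(T,B)\le C_0(K+1+\ln t)$$
for an absolute constant $C_0$.

For every $\varepsilon>0$, the binomial theorem gives $t\le(1+\varepsilon)^{r+2D}\varepsilon^{-2D}$. Take $\varepsilon=(\ln2)/(2C_0)$. By Lemma 1(c),
$$C_0\ln t\le\tfrac12r\ln2+CD\le\tfrac12c(T,B)+CD.$$
Substituting and rearranging proves Eqn. 7.

**Step 5: finite $\beta$.** Apply Eqn. 7 to $X_z$ and $Y_z$, with $D=\lceil8\ell_z\rceil+1$. It gives $c(T,B)\le C(k_z+\ell_z+1)$. Eqns. 4 and 6 complete the proof. ∎

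### E Proofs of Lemma 5 and Theorem 2

*Lemma 5.* Delete nodes that do not feed the output. Exponentiate a max-sum circuit, so that its gates are $\max$ and $\times$, and put $\beta=1$ in that case. Both kinds of circuit now have inputs $\lambda_i=e^{f_i}$. Call a $+$ or $\max$ gate a *choice gate*.

A *derivation* is obtained by unfolding the circuit into a tree, keeping one child of each choice gate and both children of each product gate. It yields a monomial with a positive weight. The *total weight* of a set of derivations is the sum of their weights for a sum-product circuit, and their maximum otherwise.

Letting one $\lambda_i$ tend to infinity shows that every output monomial is multilinear. So each corresponds to an assignment $\omega$. Let $P[\omega]$ be the total weight for $\omega$. Setting $\lambda_i=\tau^{2\omega_i-1}$ and letting $\tau\to\infty$ gives
$$e^{-\eta}\le P[\omega]\,e^{-\beta E(\omega)}\le e^{\eta}.\tag{8}$$

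Let $A_g$ be the set of labels whose inputs feed node $g$. By multilinearity, the two children of a product gate have disjoint label sets. Consequently, a node $g$ with $A_g\ne\emptyset$ occurs at most once in a derivation, and the part of that derivation outside the subtree at $g$ contains no label of $A_g$.

Write $\omega=(x,y)$ according to $(A_g,V\setminus A_g)$. The parts inside and outside that subtree can be chosen independently. So the derivations of $\omega$ through $g$ have total weight of the form $P_g[x]Q_g[y]$, and this is at most $P[\omega]$. On the product of the supports of $P_g$ and $Q_g$, define
$$e^{-\beta\varphi_g(x,y)}=e^{-\eta}\,P_g[x]\,Q_g[y]\,e^{-\beta E(\omega)}.$$
By Eqn. 8 and the identity $E(\omega)=E(x)+E(y)+x^TJy$, the function $\varphi_g$ is a slack.

Choose $\omega$ uniformly, and then choose one of its derivations. For a sum-product circuit, choose in proportion to weight. Otherwise, choose one of maximum weight. In both cases,
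$$\Pr(g\text{ is used}\mid\omega)\le\frac{P_g[x]Q_g[y]}{P[\omega]}\le e^{2\eta}e^{-\beta\varphi_g(x,y)}$$
on the domain of $\varphi_g$, and $g$ is never used outside that domain. So the mass of $\varphi_g$ is at least $e^{-2\eta}\Pr(g\text{ is used})$. For an exact max-sum circuit, $\varphi_g=0$ whenever $g$ is used, so the bound holds for the $\infty$-mass.

We exclude two events. First, call a node *rare* if it is used with probability less than $1/(2s)$. The derivation uses some rare node with probability at most $1/2$.

Second, if a choice gate $g$ selects the child $g'$, then $\omega$ vanishes on $A_g\setminus A_{g'}$. When this set has more than $\log_2(8s)$ labels, that has probability less than $1/(8s)$. There are at most $2s$ pairs $(g,g')$, so the total probability is at most $1/4$.

Fix a derivation that avoids both events, and build a label tree along it from the bottom up. An input gives a leaf, and a constant gives the empty tree. At a product gate, join the two trees, ignoring an empty one. At a choice gate, attach the labels of $A_g\setminus A_{g'}$ one at a time. The output has label set $V$, and the resulting tree has the stated property. ∎

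*Theorem 2.* Take the tree from Lemma 5, and apply Lemma 4 with $k=\ln(2s)+2\eta$. Use $\infty$-mass for (a), $\beta$-mass for (b), and $1$-mass for (c). By Lemma 1(b), the added labels raise each cut cost by at most $\ln(8s)$. Since $s\ge2$, additive constants can be absorbed into $C\ln s$. ∎

### F Proof of Theorem 3

For an optimal summary, each pair of classes gives a block of rank one. So $t(A)\le N(U)N(W)\le e^{Cc(A)}$ by Lemma 2.

Conversely, let the matrix have $p$ rows, $q$ columns and rank $t$. By Sinkhorn's theorem [22], the rows and columns of a positive matrix can be scaled to make it a probability distribution $\pi$ with uniform marginals. By the Schur test, $\sqrt{pq}\,\pi$ has spectral norm at most $1$. Its singular value decomposition therefore gives vectors $u_x,v_y\in\mathbb R^t$ with
$$\sqrt{pq}\,\pi(x,y)\le\|u_x\|\|v_y\|,\qquad\sum_x\|u_x\|^2=\sum_y\|v_y\|^2=t.$$

Keep the rows with $\|u_x\|^2\le4t/p$ and the columns with $\|v_y\|^2\le4t/q$. At most a quarter of each are lost, so the remaining rectangle has $\pi$-probability at least $1/2$. On it, $pq\,\pi\le4t$.

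Thus $e^{-\beta\varphi}=pq\,\pi/(4t)$ defines a slack for the coupling matrix $-J$, with $\beta$-mass at least $1/(8t)$. The matrices $J$ and $-J$ have the same summaries, so Lemma 4 gives the second inequality.

In a tree tensor network, the rank across each tree edge is at most the bond dimension. That rank equals $t(A)$, because the terms of $E$ internal to each side only scale rows and columns. Theorem 1 gives the final claim. ∎

### G Proofs of Theorem 4 and Corollary 1

*Theorem 4.* On each subcube, the fixed labels contribute a common factor and shift the scores of the free labels by constants. This costs $O(n)$ nodes. Apply Theorem 1 on each subcube and combine the results.

For the lower bound, fix one subcube and use the notation of Section E. Set $\lambda_i=\tau$ for labels fixed to $1$, and $\lambda_i=1/\tau$ for labels fixed to $0$. As $\tau\to\infty$, each node is asymptotic to a power of $\tau$ times a positive function of the free scores. The power does not depend on those scores.

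These leading coefficients are computed by a circuit of no greater size. To obtain it, replace the fixed inputs by $1$, and at each choice gate discard a child of strictly smaller degree in $\tau$. The leading coefficient of the target is the corresponding sum or maximum over the subcube, and the error bound survives the limit.

Undoing the score shifts and the constant factor adds $O(n)=O(s)$ nodes. Here $s\ge n$ because the HEX graph is consistent. Theorem 2 now applies to $J[F_j,F_j]$. ∎

*Corollary 1.* By Theorem 2 and Lemma 1(c), some label tree has all cut ranks at most $k=O(\log s)$. If such a tree exists, the Oum–Seymour algorithm for rational cut rank finds one with cut ranks at most $3k+1$, using $2^{O(k)}n^{O(1)}$ rank computations [9, 10]. Try $k=1,2,\dots$ until it succeeds.

On this tree, take $U_A=\{u:u^TJ[A,V\setminus A]=0\}$ and $W_A=\mathbb R^{V\setminus A}$. These summaries are nested. Each $W_A$ has one class. A class of $U_A$ is determined by the inner products with at most $3k+1$ basis columns, which are integers in $[-nL,nL]$. So there are at most $(2nL+1)^{3k+1}$ classes. They can be listed from the bottom up by adding the children's representatives and removing duplicates. Alg. 1 then gives both circuits within the stated time. ∎
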